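\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\ME}{\textsc{Manipulative Elicitation}}
\newcommand{\MECPL}{\textsc{Manipulative Elicitation with Candidate Pair Limit}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathsf{coNP}}}
\newcommand{\YES}{\textsc{Yes}}
\newcommand{\NO}{\textsc{No}}

\title{\bf Manipulative Elicitation Revisited --\\ A Correction and a Simpler Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
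\maketitle

\begin{abstract}
Dey~\cite{Dey17} observed that whoever chooses which comparisons to elicit can influence the minimax regret winner of an election. He stated that deciding whether this attack can succeed takes polynomial time for every monotone, neutral, and worst efficient rule. We show that this statement is false unless $\Ptime=\NP$: its algorithm errs on a plurality election with two voters, and the problem is \NP-complete for an explicit scoring rule. We give a short proof of polynomial time solvability for $k$-approval, Borda, maximin, and simplified Bucklin. Dey also gave six reductions for the variant in which each pair of alternatives must be compared a prescribed minimum number of times. We replace them with one gadget and two profiles. This proves \NP-completeness of the variant for every scoring rule with polynomial time computable score vectors, for maximin, and for simplified Bucklin, and \NP-hardness for Copeland$^\alpha$ for every $\alpha\in[0,1]$. For Copeland$^\alpha$ the variant is also \coNP-hard, so it is not in \NP{} unless $\NP=\coNP$.
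\end{abstract}

\section{Introduction}

A voting rule turns the rankings of several agents into a collective choice. When there are many alternatives, agents are rarely asked for entire rankings, and the choice has to be made from partial orders.

Konczak and Lang~\cite{KL05} proposed to look at the possible and the necessary winners, which win in some completion and in all completions of the partial orders respectively. Xia and Conitzer~\cite{XC11} determined the complexity of finding them for many common rules. Lu and Boutilier~\cite{LB11} gave a quantitative alternative for rules based on scores. They charge each alternative the largest amount by which it trails the winner in any completion, and select the alternatives with the least charge. These are the minimax regret winners.

Dey~\cite{Dey17} pointed out that this choice depends on which questions were asked. In his \ME{} problem, an attacker knows the true rankings and reveals parts of them so that a favored alternative $c$ becomes the only minimax regret winner. His Theorem~3.1 states that the problem is polynomial time solvable for every monotone, neutral, and worst efficient rule. His Theorems~4.1--4.6 state that it becomes \NP-complete for many rules once every pair of alternatives has to be compared in a prescribed minimum number of preferences. Throughout, our references are to the arXiv version of November 2017. We know of no earlier correction or simplification of these results.

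\subsection{Motivation}

The algorithm behind \cite[Theorem~3.1]{Dey17} answers \NO{} exactly when the true score of $c$ is the worst possible. Consider the plurality election
\[ a\succ c\succ b,\qquad b\succ c\succ a, \]
in which $c$ scores $0$. Reveal only $c\succ b$ from the first preference and only $c\succ a$ from the second. Neither $a$ nor $b$ scores more than $1$ in any completion, so the maximum regret of $c$ is $1$. But $c$ may be first in both preferences, so $a$ and $b$ have maximum regret $2$. Thus $c$ wins uniquely, although the algorithm answers \NO.

The example contradicts Claims~3.1 and~3.3 of \cite{Dey17}. The proof of the latter moves $c$ down and assumes that the winning score does not fall, which can fail when the winner is $c$ itself. Before simplifying the theorem, we must therefore ask how much of it is true.

\subsection{Our Contribution}

We do not prove \cite[Theorem~3.1]{Dey17} as stated, because it is false unless $\Ptime=\NP$: \ME{} is \NP-complete for an explicit scoring rule [Theorem~\ref{thm:false}]. The \YES{} answers of Dey's algorithm are correct for all monotone rules with neutral scores. We settle the other instances by a short argument for $k$-approval (including plurality and veto), Borda, maximin, and simplified Bucklin [Theorem~\ref{thm:poly} and Corollary~\ref{cor:poly}]. We leave the complexity of this problem open for Copeland$^\alpha$.

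We then give a simpler proof of the hardness results with pair limits [Theorem~\ref{thm:main}]. The original proof has six reductions from two source problems, each with its own table of regrets. Ours has one short lemma and two profiles. In both profiles only one alternative can move, only one rival matters, and the outcome is decided by a single count. The first profile handles every scoring rule with polynomial time computable score vectors; the conditions of \cite[Theorem~4.1]{Dey17} on the shape and size of the vectors are not needed. The second handles maximin, Copeland$^\alpha$, and simplified Bucklin together. This recovers \cite[Theorems~4.1--4.6]{Dey17}, except for the membership in \NP{} asserted there for Copeland$^\alpha$. A separate argument shows that this membership fails unless $\NP=\coNP$ [Theorem~\ref{thm:conp}].

Our reductions build on earlier ideas. Encoding exact cover by moves that each disturb a triple, and adjusting scores with further complete preferences, is the method of Xia and Conitzer~\cite{XC11}. The closest ancestor of our gadget is Dey's reduction for plurality \cite[Theorem~4.2]{Dey17}, which places a triple between two competitors and rations its comparisons through the limits. We let a dummy alternative do the moving, and this makes the gadget independent of the rule.

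\section{Preliminaries and Problem Formulation}

Let $\A$ be a set of $m\ge2$ alternatives, and write $[k]=\{1,\dots,k\}$. A \emph{preference} is a linear order on $\A$, and a \emph{profile} is a tuple of $n$ preferences. A set written inside a preference is listed in any fixed order, and unmentioned alternatives fill the unused positions arbitrarily. Let $N(a,b)$ be the number of preferences that rank $a$ before $b$. The \emph{margin} of $a$ over $b$ is $N(a,b)-N(b,a)$, and $a$ \emph{beats} $b$ if it is positive.

A \emph{score based rule} gives each alternative $a$ a score $s(a,R)$ in each profile $R$, and the alternatives of highest score win. We omit $R$ when it is clear. We use the following rules.
\begin{itemize}
\item \textbf{Scoring rules:} For each $m$ there are nonnegative integers $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, and position $p$ in a preference earns $\alpha_p$ points. As is standard, we assume that this vector is computable in time polynomial in $m$. Borda has $\alpha_p=m-p$. For $1\le k<m$, the $k$-approval vector has $k$ ones followed by zeros. Plurality is $k=1$ and veto is $k=m-1$.
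\item \textbf{Maximin:} $s(a)=\min_{b\ne a}N(a,b)$.
\item \textbf{Copeland$^\alpha$}, for $\alpha\in[0,1]$: $a$ earns $1$ for each alternative it beats and $\alpha$ for each it ties.
\item \textbf{Simplified Bucklin:} $s(a)=-k$, where $k$ is least such that more than $n/2$ preferences have $a$ in their first $k$ positions.
\end{itemize}

A rule is \emph{monotone} if $s(a,R)\le s(a,R')$ whenever, for all $i$, everything that follows $a$ in $R_i$ also follows $a$ in $R'_i$. It has \emph{neutral scores} if renaming the alternatives permutes their scores accordingly. This implies neutrality of the winner set, which is how \cite{Dey17} defines a neutral rule. For a monotone rule with neutral scores, being first everywhere earns the best possible score $\tau$, and being last everywhere earns the worst possible score $\beta$. The rule is \emph{worst efficient} if $\beta$ is computable in time polynomial in $m$ and $n$. All the rules listed above have these three properties.

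\subsection{Incomplete Elections and Minimax Regret}

A \emph{partial profile} $P=(P_i)$ is a tuple of strict partial orders. If $(a,b)\in P_i$, we say that $a$ is \emph{above} $b$ and $b$ is \emph{below} $a$ in $P_i$. A \emph{completion} of $P$ is a profile $R$ with $P_i\subseteq R_i$ for all $i$. The \emph{regret} of $a$ in $R$ is $\max_b s(b,R)-s(a,R)$, and $\MR(a)$ is the largest regret of $a$ in a completion of $P$. The alternatives other than $c$ are its \emph{rivals}. We say that $c$ \emph{wins uniquely} in $P$ if $\MR(c)<\MR(y)$ for every rival $y$. An \emph{elicitation} of a profile $\succ$ is a partial profile of which $\succ$ is a completion.

\begin{definition}[\ME]
Given a profile $\succ$ and an alternative $c$, does $c$ win uniquely in some elicitation of $\succ$?
\end{definition}

\begin{definition}[\MECPL]
We are also given a limit $f(a,b)\in\{0,\dots,n\}$ for each unordered pair of alternatives. An elicitation is \emph{feasible} if each pair $a,b$ is comparable in at least $f(a,b)$ of its orders. Does $c$ win uniquely in some feasible elicitation?
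\end{definition}

All our reductions start from the following \NP-complete problem~\cite{GJ79}.

\begin{definition}[X3C]
Given a set $\U$ of size $3\ell$ and three-element subsets $S_1,\dots,S_t$, are some $\ell$ of them pairwise disjoint? Such sets form an \emph{exact cover}.
\end{definition}

Repeating a set does not change the answer. Neither does adding three new elements together with the set they form, which raises both $\ell$ and $t$ by one. Using the first operation and then the second, we may assume that
\begin{equation}\label{eq:normal}
S_1=S_2,\qquad \ell\text{ is odd},\qquad 3\le\ell\le t\le2(\ell-1).
\end{equation}

We need two standard facts about completions (see \cite{XC11,LB11}), whose proofs we include. The second is used only for membership in \NP.

\begin{observation}\label{obs:ext}
If $a\ne b$ and $b$ is not above $a$ in a partial order, then in some completion $a$ is preceded only by the alternatives above it, and $b$ is followed only by those below it.
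\end{observation}

\begin{proof}
The set of $a$ and everything above it is upward closed. The set of $b$ and everything below it is downward closed. The two sets are disjoint. List the first set, then the remaining alternatives, then the second set, each part consistently with the order.
\end{proof}

\begin{lemma}\label{lem:np}
For scoring rules, maximin, and simplified Bucklin, $\MR$ is computable in polynomial time. Hence both elicitation problems belong to \NP{} for these rules.
\end{lemma}

\begin{proof}
It suffices to maximize $s(y)-s(a)$ over all completions, for given $y\ne a$.

For maximin, we maximize $s(y)-N(a,w)$ for each $w\ne a$. Changing one preference so that $w$ comes to precede $a$ lowers $N(a,w)$ by one and $s(y)$ by at most one. So it is optimal to put $w$ above $a$ wherever this is consistent, and then to place $y$ as early as possible.

For the other rules only positions matter. If $a$ is not above $y$ in $P_i$, Observation~\ref{obs:ext} gives an optimal completion of $P_i$. Otherwise let $B$ consist of $a$, $y$, and everything between them in $P_i$. In any completion we can make $B$ consecutive without helping $a$ or hurting $y$. Indeed, among the alternatives outside $B$ placed between $a$ and $y$, move those not below $a$ to just before $a$, and the others to just after $y$. Once $B$ is consecutive, the other alternatives above $y$ must precede it, the other alternatives below $a$ must follow it, and any number of the rest may precede it. This leaves at most $m$ pairs of positions for $a$ and $y$. For a scoring rule, take the best pair in each preference. For simplified Bucklin and each $k,k'\in\{0,\dots,m\}$, dynamic programming on two counters decides whether $y$ can have a majority in the first $k$ positions while $a$ has none in the first $k'$.
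\end{proof}

\section{The Complexity of Manipulative Elicitation}

We first show that the general polynomial time statement fails unless $\Ptime=\NP$.

\begin{theorem}\label{thm:false}
\ME{} is \NP-complete for the scoring rule that is plurality for $m<9$ and, for $m\ge9$, has the vector
\[ (\ell,\ell,\ell,\ \ell-1,\dots,\ell-1,\ 0),\qquad \ell=\lfloor m/3\rfloor-1. \]
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{lem:np}. Given an X3C instance satisfying \eqref{eq:normal}, take a set $S_0$ of three new alternatives, one of them called $z$, and let $\A=\U\cup S_0\cup\{c\}$. Then $m=3\ell+4$, so the two meanings of $\ell$ agree. The profile consists of the preferences
\[ S_0\succ\cdots\succ c\qquad\text{and}\qquad S_i\succ z\succ\cdots\succ c\quad(i\in[t]), \]
numbered $0,\dots,t$. Here $\tau=(t+1)\ell$ and $\beta=0$.

Suppose that there is an exact cover. Together with $S_0$, it partitions the rivals into $\ell+1$ triples. In the preference of each of these triples, reveal only that its members are above all the rivals outside it. Reveal nothing in the other preferences. In any completion, every rival misses the first three positions at least $\ell$ times, so $\MR(c)\le\tau-\ell$. Given a rival $y$, put $c$ first everywhere, and put $y$ fourth in the preference of its own triple and last elsewhere. This shows $\MR(y)\ge\tau-(\ell-1)$. Thus $c$ wins uniquely.

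Conversely, let $c$ win uniquely in an elicitation $P$. Let $I$ be the set of $i\in[t]$ such that all of $S_i$ is above $z$ in $P_i$. By Observation~\ref{obs:ext}, some completion has $c$ last everywhere, and has $z$ fourth for $i\in I$ and among the first three otherwise. So $\MR(c)\ge\tau-|I|$. Suppose that $u\in\U$ lies in $g(u)$ of the sets indexed by $I$. It cannot be last in those preferences, so $\MR(u)\le\tau-g(u)(\ell-1)$. Since $\MR(c)<\MR(u)$, we get
\[ g(u)(\ell-1)<|I|\le t\le2(\ell-1)\qquad\text{for every }u\in\U. \]
Hence $g(u)\le1$ for all $u$, that is, the sets indexed by $I$ are pairwise disjoint. The inequality also shows that $I$ is nonempty. So some $u$ has $g(u)=1$, and this gives $|I|\ge\ell$.
\end{proof}

This rule is monotone, neutral, and worst efficient. Therefore each of Theorem~3.1 and Corollary~3.1 of \cite{Dey17} implies $\Ptime=\NP$. We now turn to what can be saved. Part (a) below and its proof are Dey's.

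\begin{theorem}\label{thm:poly}
Let $(\succ,c)$ be an instance of \ME{} for a monotone rule with neutral scores.
\begin{enumerate}
\item[(a)] If $s(c,\succ)>\beta$, the answer is \YES.
\item[(b)] If $s(c,\succ)=\beta$ and some rival scores $\tau$ in $\succ$, the answer is \NO.
\item[(c)] If $s(c,\succ)=\beta$ and no rival scores $\tau$ in $\succ$, the answer is \YES{} for $k$-approval, maximin, and simplified Bucklin, and \NO{} for Borda.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Reveal exactly the true comparisons of the form $c\succ_i y$. By monotonicity, $c$ scores more than $\beta$ in every completion, so $\MR(c)<\tau-\beta$. Any rival can be last everywhere while $c$ is first everywhere, so its maximum regret is $\tau-\beta$.

(b) The profile $\succ$ completes every elicitation, so $\MR(c)=\tau-\beta$. No regret is larger.

(c) Consider the first three rules, and put $k=1$ for maximin and simplified Bucklin. Let $T_i$ be the set of the first $k$ alternatives of $\succ_i$. Reveal only that each member of $T_i$ is above each rival outside $T_i$. Scoring $\tau$ means being among the first $k$ in all preferences or, for simplified Bucklin, in a majority. A rival outside $T_i$ cannot enter the first $k$ positions of preference $i$. So no rival scores $\tau$ in any completion, and $\MR(c)<\tau-\beta$.

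Nothing is above $c$. Given a rival $y$, we can thus put $c$ first and $y$ as late as possible in every preference, by Observation~\ref{obs:ext}. Then $c$ scores $\tau$, and $y$ scores $\beta$ for the following reasons.
\begin{itemize}
\item For maximin, $N(y,c)=0$.
\item For simplified Bucklin, $y$ is last whenever $y\notin T_i$, which holds for at least half of the $i$.
\item For $k$-approval, $c$ lies in no $T_i$, so at most $m-k-1$ alternatives follow $y$ in each preference.
\end{itemize}
Hence $\MR(y)=\tau-\beta$, and $c$ wins uniquely.

For Borda, $c$ is last throughout $\succ$. Fix an elicitation. For a rival $y$, let $\mathrm{up}(y)$ and $\mathrm{down}(y)$ be the numbers of alternatives above and below $y$, summed over all its orders. Observation~\ref{obs:ext} gives $\MR(c)\ge\tau-\mathrm{up}(y)$. Since $y$ always scores at least $\mathrm{down}(y)$, we have $\MR(y)\le\tau-\mathrm{down}(y)$. The upper member of every revealed comparison is a rival, so $\sum_{y\ne c}\mathrm{down}(y)\ge\sum_{y\ne c}\mathrm{up}(y)$. Thus some rival has $\MR(y)\le\MR(c)$.
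\end{proof}

\begin{corollary}\label{cor:poly}
\ME{} is polynomial time solvable for $k$-approval, Borda, maximin, and simplified Bucklin.
\end{corollary}

\section{Hardness Results with Candidate Pair Limits}

\begin{theorem}\label{thm:main}
\MECPL{} is \NP-complete for every scoring rule with polynomial time computable score vectors, for maximin, and for simplified Bucklin. It is \NP-hard for Copeland$^\alpha$ for every $\alpha\in[0,1]$.
\end{theorem}

By Lemma~\ref{lem:np}, only hardness needs proof. Take an X3C instance satisfying \eqref{eq:normal} and let
\[ \A=\U\cup\{c,x,d,b\}. \]
Here $x$ is the only serious rival of $c$, the dummy $d$ moves, and $b$ blocks it. One of $c,x$ will be named $e$, and the other $e'$. The limits are
\[ f(d,e)=0,\qquad f(d,u)=n-1\quad(u\in\U),\qquad f=n\ \text{ on all other pairs}. \]
Both of our profiles will have the following shape.
\begin{quote}
For each $i\in[t]$ there is a \emph{set preference}, in which the alternatives between $d$ and $e$ are exactly those of $S_i$. In every other preference, $b$ or $e'$ lies between $d$ and $e$.
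\end{quote}

Let $R$ complete a feasible elicitation $P$. A pair that is ordered differently in $R_i$ and $\succ_i$ is incomparable in $P_i$. So $R$ arises from $\succ$ by moving $d$ alone. Moreover, $d$ never passes $b$ or $e'$, and it passes each $u\in\U$ in at most one preference. Let $j(R)$ be the number of preferences in which $d$ passes $e$.

\begin{lemma}\label{lem:gadget}
For a profile of this shape, an exact cover exists if and only if some feasible elicitation has a completion $R$ with $j(R)\ge\ell$.
\end{lemma}

\begin{proof}
The dummy can pass $e$ only in a set preference, and only by passing all of its set. So the $j(R)$ sets involved are pairwise disjoint. Conversely, given an exact cover, obtain $R$ by moving $d$ just past $e$ in its $\ell$ set preferences. The intersections $P_i={\succ_i}\cap R_i$ form a feasible elicitation, and $R$ completes it.
\end{proof}

It therefore suffices to build, in polynomial time, a profile of this shape such that every feasible elicitation $P$ satisfies
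\begin{equation}\label{eq:goal}
c\text{ wins uniquely in }P\iff j(R)\ge\ell\text{ for some completion }R\text{ of }P.
\end{equation}

\subsection{Scoring Rules}

We give $x$ a small lead over $c$, which shrinks by a fixed amount each time $d$ passes $e$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for scoring rules]
Choose $p$ with $\delta=\alpha_p-\alpha_{p+1}>0$, and let $h=(\ell-1)/2$. The choice of $e$, and a block of consecutive alternatives for each $i\in[t]$, depend on where there is room:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Case & $e$ & Block & Position of $e$\\\hline\hline
$p\le m-5$ & $x$ & $x\succ S_i\succ d\succ b$ & $p$\\\hline
$p>m-5$ & $c$ & $b\succ d\succ S_i\succ c$ & $p+1$\\\hline
\end{tabular}
\end{center}
The block fits because $m\ge13$. The profile has four groups.
\begin{itemize}
\item $\G_1$: for each $i\in[t]$, a set preference containing the block at the stated position.
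\item $\G_2$: the preferences of $\G_1$ with $c$ and $x$ exchanged.
\item $\G_3$: $h$ preferences with $x$ at position $p$, $c$ at position $p+1$, and $d$ adjacent to $e'$.
\item $\G_4$: for each $y\notin\{c,x\}$, $6t$ copies of the pair of preferences
\[ e\succ e'\succ\cdots\succ y\qquad\text{and}\qquad e'\succ e\succ b\succ\cdots. \]
\end{itemize}
This profile has the required shape. Let $R$ complete a feasible elicitation.

In $\succ$, the alternatives $c$ and $x$ earn equal totals from $\G_1\cup\G_2$ and from $\G_4$, so $x$ leads $c$ by $h\delta$. Their positions change only when $d$ passes $e$ in $\G_1$. Then either $x$ drops from $p$ to $p+1$, or $c$ rises from $p+1$ to $p$. Hence
\begin{equation}\label{eq:lead}
s(x,R)-s(c,R)=(h-j(R))\,\delta.
\end{equation}

Next we check that every $y\notin\{c,x\}$ scores less than $c$ in $R$. Each pair in $\G_4$ gives $\alpha_1+\alpha_2$ to $c$ and at most $2\alpha_3$ to $y$. A preference of $\G_4$ changes only if $d$ passes an element of $\U$, so at most $3\ell\le3t$ of them change. Thus at least $3t$ of the pairs made for $y$ are intact, and each favors $c$ over $y$ by at least $\alpha_1-\alpha_m$. The other groups have $2t+h<3t$ preferences, each favoring $y$ by at most $\alpha_1-\alpha_m$. So $s(y,R)<s(c,R)$.

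As this holds in every completion, $\MR(y)>\MR(c)$, and the highest score always belongs to $c$ or $x$. By \eqref{eq:lead} and $j(\succ)=0$, we have $\MR(c)=h\delta$. Also by \eqref{eq:lead}, $\MR(x)>h\delta$ exactly when some completion has $j(R)>2h=\ell-1$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Maximin, Copeland$^\alpha$, and Simplified Bucklin Voting Rules}

Here $c$ wins in every completion, and $x$ ties with it until $d$ has passed $x$ in $\ell$ preferences.

\begin{proof}[Proof of Theorem~\ref{thm:main} for the remaining rules]
Let $e=x$. Put $r=\ell-1$ for maximin and Copeland$^1$, and $r=\ell$ for simplified Bucklin and for Copeland$^\alpha$ with $\alpha<1$. The profile has $n=2t$ preferences:
\begin{itemize}
\item for each $i\in[t]$, the set preference $c\succ x\succ S_i\succ d\succ b\succ\U\setminus S_i$;
\item $r$ copies of $x\succ c\succ d\succ b\succ\U$;
\item $t-r$ copies of $d\succ b\succ x\succ c\succ\U$.
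\end{itemize}
It has the required shape, and $d$ can move only in the set preferences. Let $R$ complete a feasible elicitation, and write $j=j(R)$. In $R$ we have
\[ N(c,x)=N(x,c)=t,\qquad N(x,d)=t+r-j, \]
and every other count $N(c,\cdot)$ or $N(x,\cdot)$ is at least $t+r$. Nobody is first more than $t$ times. The first two positions contain $c$ exactly $t+r$ times and $x$ exactly $t+r-j$ times.

So $c$ has maximin score $t$, Copeland$^\alpha$ score $m-2+\alpha$, and simplified Bucklin score $-2$. No rival does better, since none beats $c$ and none is first in a majority. Hence $\MR(c)=0$, and $c$ wins uniquely exactly when every rival fails to win in some completion.

A rival other than $x$ already fails in $\succ$, where it loses to both $c$ and $x$ and is among the first two at most $t-r$ times. Under maximin and Copeland$^1$, the rival $x$ fails in $R$ exactly when $t+r-j<t$. Under the other rules it fails exactly when $t+r-j\le t$. By the choice of $r$, both conditions say $j\ge\ell$. This proves \eqref{eq:goal} and completes the proof of the theorem.
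\end{proof}

\subsection{Membership in \NP{} for the Copeland$^\alpha$ Voting Rule}

Our last result is not needed for the earlier ones. It explains why Theorem~\ref{thm:main} claims only hardness for Copeland$^\alpha$. Xia and Conitzer~\cite{XC11} showed that recognizing a necessary Copeland winner is \coNP-complete, so checking a proposed elicitation is already suspect. We use a reduction in their style, and add a rival $x$ that forces the attacker to leave the relevant comparisons unrevealed.

\begin{theorem}\label{thm:conp}
For every $\alpha\in[0,1]$, \MECPL{} is \coNP-hard for Copeland$^\alpha$. Hence it is not in \NP{} unless $\NP=\coNP$.
\end{theorem}

\begin{proof}
Take an X3C instance satisfying \eqref{eq:normal}. On the \emph{core} alternatives $\U\cup\{c,x,y,d,d'\}$, start with the set preferences
\[ x\succ c\succ y\succ S_i\succ d\succ d'\succ\U\setminus S_i\qquad(i\in[t]). \]
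We add preferences so that the majority relation is as follows, with arbitrary outcomes inside $\U$.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}\hline
Alternative & $y$ & $c$ & $x$ & $d'$ & $d$ & $u\in\U$\\\hline
Beats & $c,x,d',\U$ & $x,d,\U$ & $d,d',\U$ & $c,\U$ & $y,d'$ & $d$\\\hline
\end{tabular}
\end{center}
The margins are to be $3$ for $y$ over each $u\in\U$, $2\ell-1$ for $c$ over $d$, $2t-1$ for $x$ over $d$ and over $d'$, and $2t+1$ for all other victories. McGarvey's method~\cite{McG53} achieves this with polynomially many preferences. First make their number odd. Then note that adding $a\succ a'\succ L$ and $L^{\mathrm{rev}}\succ a\succ a'$, where $L$ lists the other alternatives, raises the margin of $a$ over $a'$ by $2$ and affects no other pair. Since $n$ is odd, $\alpha$ plays no role.

Now insert a new \emph{separator} alternative right after $d'$ in each set preference, and between every two consecutive core alternatives in each other preference. A separator follows the whole core in all preferences but its own, so it loses to the whole core. Give limit $0$ to the pairs with one member in $\{x,c,y\}$ and the other in $\U\cup\{d,d'\}$, and limit $n$ to all other pairs.

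A completion of a feasible elicitation can differ from $\succ$ only in the set preferences, by interleaving the chains $x\succ c\succ y$ and $S_i\succ d\succ d'$. In particular, no victory of margin $2t+1$ is reversed. Subtract $3\ell$ and the number of separators from all scores. Counting only set preferences, we have in every such completion
\begin{align*}
s(y)&=3-|\{u\in\U: y\text{ follows }u\text{ at least twice}\}|,\\
s(c)&=2-\mathbf 1[c\text{ follows }d\text{ at least }\ell\text{ times}],\\
s(x)&=2-\mathbf 1[x\text{ follows }d\text{ all }t\text{ times}]-\mathbf 1[x\text{ follows }d'\text{ all }t\text{ times}],
\end{align*}
and everyone except $y$ scores at most $2$. In $\succ$, everyone outside $\{c,x,y\}$ scores at most $1$. If $x$ or $c$ follows $d$ in set preference $i$, then both $c$ and $y$ follow all of $S_i\cup\{d\}$ there. As $S_1=S_2$, it follows that $s(x)<2$ implies $s(y)\le0$. Consequently $\MR(x)\le2$ in every feasible elicitation.

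Suppose that there is no exact cover. Leave the two chains mutually incomparable in every set preference, and reveal everything else. If $s(c)=1$ in a completion, then $y$ follows $S_i$ for at least $\ell$ indices $i$. Two of these sets meet, so $s(y)\le2$. Hence $\MR(c)\le1$. Putting the first chain after the second in every set preference gives $s(x)=0$, $s(y)\le0$, and $s(d')=2$, so $x$ and $y$ have maximum regret at least $2$. Every other rival has regret at least $2$ in $\succ$. Thus $c$ wins uniquely.

Suppose that there is an exact cover, and let $P$ be any feasible elicitation. The completion $\succ$ shows that $\MR(c)\ge1$. If $s(x)=2$ in all completions, then $\MR(x)\le1\le\MR(c)$. Otherwise some completion has $x$ after $d$ in all set preferences. Then $c$ and $y$ are incomparable with all of $S_i\cup\{d\}$ in $P_i$, for every $i\in[t]$. Starting from $\succ$, we may therefore move $c$ and $y$ to just after $d$ in the preferences of the cover. This completion has $s(c)=1$ and $s(y)=3$, so $\MR(c)\ge2\ge\MR(x)$. In neither case does $c$ win uniquely.
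\end{proof}

\section{Conclusion and Future Work}

Unless $\Ptime=\NP$, monotonicity, neutrality, and worst efficiency do not make \ME{} tractable. The attack is nevertheless easy in a broad range of cases: for monotone rules with neutral scores, any difficulty is confined to instances where $c$ has the worst possible score and no rival has the best. With pair limits, one moving dummy accounts for \NP-hardness under all the rules considered here.

It remains to determine which scoring rules make the problem without limits polynomial time solvable, and to settle that problem for Copeland$^\alpha$. The exact complexity of the Copeland$^\alpha$ problem with limits is also open. Finally, our limits differ from pair to pair, so Section~4 does not address Dey's question about uniform limits.

\end{document}
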